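# Tracking Experts with Memory in Any Metric Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with expert advice and long-term memory, in the sense of Bousquet and Warmuth [7], when changing experts has a cost. The cost may be any metric on the $n$ experts. We give a polynomial-time algorithm that competes with every sequence of experts drawn from an unknown pool of size $m$. For any fixed $\varepsilon>0$, its loss plus movement is at most $1+\varepsilon$ times the loss of the sequence, plus $O(\log^2m)$ times the movement of the sequence, plus $O(m\log n)$ times the diameter. The last two terms are optimal even with unlimited computation. For metrical task systems, this replaces the competitive ratio $O(\log^2n)$ by $O(\log^2m)$, where $m$ is the number of states that the offline solution visits.

## 1 Introduction

In prediction with expert advice, `nature` assigns a loss to each of $n$ experts on every trial, and `learner` must decide which expert to follow. When the environment changes, `learner` is compared with a sequence of experts. Often this sequence keeps returning to a small pool of $m\ll n$ experts. An algorithm has *long-term memory* if it pays for searching among all $n$ experts only once per member of the pool, and pays much less on later returns.

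In many applications changing experts is itself expensive, and some changes cost more than others. The experts may be configurations of a large model, locations of a server, or holdings subject to transaction costs. Robinson and Herbster [22] raised the problem of combining memory with costly updates, and compared the cost of a single projection update with that of a single weight-sharing update. We consider the total cost over all trials, for an arbitrary metric on the experts.

Without memory this is the metrical task system problem [6], where the best possible worst-case competitive ratio is $\Theta(\log^2n)$ [8, 9]. If the pool were known, the ratio would be $O(\log^2m)$. We show that an efficient algorithm can attain this ratio without knowing the pool or its size.

**Contributions.** Our main result, Theorem 5, is a polynomial-time algorithm whose expected cost, for fixed $\varepsilon>0$, is at most
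$$
(1+\varepsilon)L+O(\log^2m)\,M+O(m\log n)\,D. \tag{1}
$$
Here $L$, $M$ and $m\ge2$ are the loss, movement and pool size of any comparison sequence, and $D$ is the diameter. The bound holds on every interval of trials, so the pool may change over time. Neither of the last two terms can be improved (Proposition 7).

Two tools lead to this result. The first is a single tree, of polynomial size and depth $O(\log m)$, into which every pool of size $m$ embeds with stretch $O(\log m)$. The second is a projection-type algorithm on trees that competes with all sequences of distributions of bounded density, at a price independent of the number of leaves.

Section 2 gives the model and earlier results. Section 3 develops the algorithm and states its guarantee. Section 4 derives a regret bound and the lower bounds, and Section 5 lists limitations and open questions. The proofs are in the appendices.

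### 1.1 Preliminaries

Let $[n]=\{1,\dots,n\}$ with $n\ge2$. We write $a_+=\max\{a,0\}$ and $\ln_+a=(\ln a)_+$. Inequalities between vectors are componentwise. For a sequence $Z^a,\dots,Z^b$, let
$$
\operatorname{Var}(Z)=|Z^a|+\sum_{t=a+1}^b|Z^t-Z^{t-1}|+|Z^b|
$$
be its total variation when it is extended by zero at both ends.

A *weighted tree* $\mathcal T$ is a rooted tree with node weights $w_v>0$ such that $w_c\le w_v/4$ whenever $c$ is a child of $v$. The edge above $c$ has length $w_c$, and $d_{\mathcal T}$ is the resulting distance. For a vector $x$ on the leaves, $x_v$ is its sum over the leaves below $v$, and
$$
\|x\|_{\mathcal T}=\sum_{v\ne\text{root}}w_v|x_v|.
$$
Two distributions $x,x'$ on the leaves have an efficiently computable coupling with expected distance $\|x-x'\|_{\mathcal T}$. The weights on any downward path from $v$ sum to at most $\frac43w_v$.

The *distortion* $\chi(P)$ of a finite metric space $(P,d)$ is the least $\chi\ge1$ for which some random ultrametric $d'$ on $P$ satisfies $d'\ge d$ and $\mathbb E\,d'\le\chi d$. Fakcharoenphol, Rao and Talwar [15] proved that $\chi(P)=O(\log|P|)$ whenever $|P|\ge2$.

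## 2 Background

A metric $d$ on $[n]$, of diameter $D$, is known in advance. `Learner` starts at an arbitrary expert $I_0$. On trial $t=1,\dots,T$ it receives a loss vector $\ell^t\in[0,\infty)^n$ and moves to an expert $I_t$. It may randomize, and the losses do not depend on its random choices. Its cost on an interval $\mathcal I$ of trials is
$$
\mathcal C(\mathcal I)=\sum_{t\in\mathcal I}\mathbb E\big[\ell^t_{I_t}+d(I_{t-1},I_t)\big].
$$
Section 4 treats the protocol in which `learner` must move before seeing the losses.

A comparison sequence $(i_t)_{t\in\mathcal I}$ has loss $L=\sum_t\ell^t_{i_t}$. Its movement $M$ is the sum of the distances between consecutive terms, and $k$ is its number of switches. Its *pool* $P$ is the set of experts it uses, and $m=|P|$.

**Switching with memory.** When movement is free and the loss is mixable, Fixed-Share [18] has regret of order $(k+1)\ln n+k\ln(T/k)$. Freund asked for an efficient algorithm that pays $\ln n$ only $m$ times. Bousquet and Warmuth [7] found one by mixing past posteriors. Its refinements [20, 22] have regret of order $m\ln n+k\ln(mT/k)$. These bounds charge every switch equally, whatever its length.

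**Movement costs.** Bubeck, Cohen, Lee and Lee [9] gave an $O(\log^2n)$-competitive algorithm for every metric. Coester and Lee [12] improved the guarantee to $L+O(\log^2n)M$ plus a constant. The coefficient of $M$ in these bounds depends on $n$ even if the comparison sequence alternates between two experts.

**Memory with movement costs.** As in Freund's problem, enumeration shows what to aim for. One can run the algorithm of [12] on each of the $\binom nm$ pools and combine the copies by the method of Blum and Burch [5]. This gives a bound of the form (1), in time exponential in $m$. To our knowledge, no polynomial-time algorithm was known whose coefficient of $M$ is bounded by any function of $m$ alone.

| Algorithm | Coefficient of $M$ | Time |
|---|---|---|
| Without memory [9, 12] | $O(\log^2n)$ | polynomial |
| Enumerating pools [5, 12] | $O(\log^2m)$ | at least $\binom nm$ |
| Theorem 5 | $O(\log^2m)$ | polynomial |
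| Lower bound [8] | $\Omega(\log^2m)$ | unrestricted |

The ratio $\log^2n$ is the product of two factors. One comes from embedding the metric in a random tree, and the other from the algorithm on that tree. To reduce either factor one would like to design the tree around the pool, but the pool is never revealed.

### 2.1 Related work

Long-term memory has been extended to bandit feedback [23] and to multitask and kernel prediction [17]. It does not always admit an efficient algorithm. Assos, Brahmbhatt and Hazan [1] prove a computational gap for exp-concave losses, under a planted clique conjecture. Regret and competitive ratio are studied together, without long-term memory, in [5, 10, 13]. Online embeddings [3] adapt to a small set of points, but require those points to be revealed.

Several of our ingredients have precedents.

- Trees containing several copies of each point were introduced by Bartal and Mendel [4]. The first step in the proof of Theorem 1 adapts ball-carving and counting ideas used for such trees and for related acyclic graphs [14, 16].
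- Contracting heavy paths to reduce depth is used in [9], for a single known tree.
- Passing the cost of a subtree to its parent goes back to [2], and updating conditional probabilities at each node is the approach of [12].
- Our update at a node is a variant of projection onto box constraints [19, 22]. It keeps copies of an expert with different learning rates, as in [21].
- Our memory update combines the mixing of past weight vectors [7] with Clarkson's reweighting of sets of small weight [11].

## 3 Memory on a universal tree

In this section we scale losses and distances so that $D=1$, except in the statement of Theorem 5.

### 3.1 One tree for all pools

The following tree is built without reference to the pool. Each expert may label many leaves, and each pool uses its own choice of leaves.

**Theorem 1.** *For every integer $h\ge1$ one can construct in polynomial time a weighted tree $\mathcal T$ with root weight $256$, depth at most $2h+2$, and at most $n^8$ leaves, each labelled by an expert, with the following properties.*

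1. *If leaves $z,z'$ have labels $i,i'$, then $d_{\mathcal T}(z,z')\ge4\,d(i,i')$.*
2. *Every comparison sequence whose pool $P$ has size $m\le2^h$ is the sequence of labels of some sequence of leaves that uses $m$ distinct leaves and has $d_{\mathcal T}$-movement at most $172\,\chi(P)M$.*

We give each leaf the loss of its label. By the first property, `learner` may work on the leaves of $\mathcal T$.

### 3.2 A projection step

At each node of the tree we place a *selector*. It has a parameter $H\ge1$ and finitely many options. Option $o$ has a weight $w_o>0$, a capacity $u_o>0$ and an integer grade $g_o\ge1$. We require
$$
\sum_ou_o\ge1,\qquad\sum_og_o2^{1-g_o}u_o\le1. \tag{2}
$$
Let $\psi_g:[0,1]\to[0,1]$ be the piecewise linear interpolation of $(2^{gs}-1)/(2^g-1)$ at $s=0,1/g,\dots,1$. The selector keeps credits $r_o^t\in[0,Hw_o]$ such that
$$
p^t_o=u_o\,\psi_{g_o}\!\big(r^t_o/(Hw_o)\big)
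$$
is a probability vector. On receiving costs $\kappa^t_o\ge0$, it sets
$$
r^t_o=\operatorname{clip}_{[0,Hw_o]}\!\left(r^{t-1}_o+\frac{\alpha}{1+g_o/H}-\kappa^t_o\right), \tag{3}
$$
where $\alpha\ge0$ is chosen to make $\sum_op^t_o=1$.

This sum is continuous, nondecreasing and piecewise linear in $\alpha$. It is at most $1$ at $\alpha=0$, and eventually equals $\sum_ou_o$. So a suitable $\alpha$ exists and can be found by sorting the breakpoints. The initial credits are obtained by one such update from zero credits with zero costs.

The selector's *charge* on trial $t$ is
$$
\kappa^t=\sum_op^t_o\kappa^t_o+\sum_ow_o\big(p^t_o-p^{t-1}_o\big)_+. \tag{4}
$$

Without the divisor $1+g_o/H$, update (3) would be a mirror descent step followed by a Bregman projection onto the simplex with box constraints $0\le p_o\le u_o$. An option of high grade gains probability quickly, and the divisor makes it pay for the resulting movement.

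**Lemma 2.** *Suppose that on each trial of an interval $\mathcal I$ the numbers $Z^t,Y^t_o\ge0$ satisfy*
$$
Y^t_o\le u_oZ^t,\qquad\sum_o\frac{Y^t_o}{1+g_o/H}\ge\Big(1+\frac1H\Big)Z^t. \tag{5}
$$
*Then, with $W=\max_ow_o$,*
$$
\sum_{t\in\mathcal I}Z^t\kappa^t\le\sum_{t\in\mathcal I}\sum_oY^t_o\kappa^t_o+H\sum_ow_o\operatorname{Var}(Y_o)+HW\operatorname{Var}(Z).
$$

For example, suppose that option $o$ has $u_o=2$ and $g_o\le\varepsilon H$, where $\varepsilon\le1/3$. Taking $Z^t=1$, $Y_o^t=(1+g_o/H)(1+1/H)$, and zero for the other options gives
$$
\sum_{t\in\mathcal I}\kappa^t\le(1+\varepsilon)^2\sum_{t\in\mathcal I}\kappa^t_o+6HW. \tag{6}
$$

### 3.3 Competing with distributions of bounded density

Let $\mu$ be a strictly positive distribution on the leaves. For a child $c$ of $v$, write $\theta_c=\mu_c/\mu_v$. The algorithm Tree($\mu$) runs a selector with parameter $H$ at every internal node $v$. For each child $c$, this selector has options $(c,j)$ with
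$$
w_{c,j}=w_c,\qquad u_{c,j}=2^j\theta_c,\qquad g_{c,j}=2j+5,\qquad 0\le j\le\lceil\log_2(2/\theta_c^2)\rceil.
$$
Condition (2) holds because $\sum_c\theta_c=1$ and $\sum_{j\ge0}(2j+5)2^{-j-4}=7/8$.

On each trial the nodes are updated from the leaves upward. The charge of a leaf is its loss, and the cost of option $(c,j)$ is the charge of $c$. Following the selectors' probabilities down from the root gives a distribution on the leaves. The charge of Tree($\mu$) is the charge of its root.

For a sequence $x=(x^t)_{t\in\mathcal I}$ of distributions on the leaves, define
$$
F(x)=\sum_{t\in\mathcal I}x^t\cdot\ell^t+4H\sum_{t-1,t\in\mathcal I}\|x^t-x^{t-1}\|_{\mathcal T}.
$$

**Theorem 3.** *Let $\mathcal T$ be a weighted tree with root weight $256$ and depth at most $\delta$. Let $H\ge21$, $K\ge1$ and $\Gamma=\exp\big((14\delta+4\ln K)/H\big)$. If $x^t\le K\mu$ for all $t\in\mathcal I$, then the total charge of* Tree($\mu$) *on $\mathcal I$ is at most*
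$$
\Gamma\,\big(F(x)+3000H\big).
$$

The number of leaves does not appear in this bound. This allows our memory to remain spread over very many leaves, so it never has to commit to a guess of the pool.

### 3.4 Updating the memory

Theorem 3 does not apply directly to a pool whose leaves have small weight under $\mu$. However, since it covers all sequences of bounded density, duality confines the exceptions to pools that meet one set of small weight.

**Lemma 4.** *Given $\mu$, $K\ge1$, $h$, and the losses on an interval $\mathcal I$, let $f$ be the minimum of $F(x)$ over sequences of distributions with $x^t\le K\mu$. By solving one linear program, one can find a set $Q$ of leaves with $\mu(Q)\le2^h/K$ and the following property. Every sequence of leaves that avoids $Q$ and uses at most $2^h$ distinct leaves has $F\ge f$.*

The algorithm increases the weight of these sets. Whenever such a set meets the pool, a member of the pool gains a large factor. Whenever it does not, Tree($\mu$) has performed well against the pool.

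> **Algorithm 1** (parameters $h$ and $\varepsilon$)
>
> **Init:** Build the tree of Theorem 1 and let $N$ be its number of leaves. Set $H=68h/\varepsilon$, $K=16^h$ and $\nu^1=\mathbf 1$. Create $2^h$ slots, each running Tree($\mathbf 1/N$). Create a *master* selector with parameter $H$ and one option per slot, of weight $256$, capacity $2$ and grade $2h+6$.
>
> **For** phase $j=1,2,\dots$:
>
> 1. Set $\mu^j=\nu^j/\|\nu^j\|_1$. Restart slot $j\bmod2^h$ as Tree($\mu^j$).
> 2. On each trial, update all slots, and then update the master with their charges as costs. Follow the master's mixture of the slots' distributions. End the phase once the master's total charge in it is at least $H$.
> 3. For each $s\ge1$ with $j-2^h<s\le j$, let $Q_{s,j}$ be the set given by Lemma 4 for $\mu^s$ and the trials of phases $s,\dots,j$.
> 4. For each leaf $z$, set
> $$\nu^{j+1}_z=\nu^j_z+\frac{\|\nu^j\|_1}{2^hN}+2^h\sum_{s:\,z\in Q_{s,j}}\nu^s_z. \tag{7}$$

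The master satisfies (2), since $(2h+6)2^{-h-4}\le1$. The complete algorithm truncates the losses, runs Algorithm 1 for each $h\le\lceil\log_2(n/\varepsilon)\rceil$, and chooses among these runs with one more selector. Appendix E gives these details.

**Theorem 5.** *There is an absolute constant $C$ such that, for every metric on $[n]$ and every $\varepsilon\in(0,1/2]$, a polynomial-time algorithm satisfies*
$$
\mathcal C(\mathcal I)\le(1+\varepsilon)L+\frac C\varepsilon\left(\chi(P)\,M\ln\frac m\varepsilon+D\,m\ln\frac n\varepsilon\right)
$$
*for every interval $\mathcal I$ and every comparison sequence on $\mathcal I$. The algorithm is given only $d$ and $\varepsilon$.*

Here polynomial time means that the first $T$ trials take a number of arithmetic operations polynomial in $n$, $T$, $1/\varepsilon$ and the bit length of the input.

Since $\chi(P)=O(\log m)$, Theorem 5 gives (1). If the pool is an ultrametric, the coefficient of $M$ drops to $O(\log m)$, whatever the geometry of the other experts. Taking $m=n$ recovers the optimal ratio $O(\log^2n)$ for metrical task systems.

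## 4 Regret and lower bounds

We first return to the usual order of play in prediction with expert advice.

**Corollary 6.** *Suppose that losses lie in $[0,1]$, that $T\ge2$, and that `learner` must choose its expert before seeing $\ell^t$. Let $\chi$ be the distortion of the pool in the metric that adds $1$ to the distance between any two distinct experts, and let*
$$
B=\chi\,(M+k)\ln(mT)+(D+1)\,m\ln(nT).
$$
*With $\varepsilon$ tuned to $B$ and $T$, a polynomial-time algorithm has expected loss plus movement at most $L+O(\sqrt{TB}+B)$.*

When movement is free, $\chi=1$. The regret is then $O(\sqrt{T((k+1)\ln T+m\ln n)})$, the known order for bounded losses [23].

The next result shows that (1) is optimal. Its first part is a direct consequence of the lower bound of Bubeck, Coester and Rabani [8], and its second is a standard halving argument.

**Proposition 7.** *Suppose that an algorithm, efficient or not, has expected cost at most $a(L+M)+A$ against all comparison sequences with pool size at most $m$, for all $T$.*

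1. *For infinitely many $m$ and every $n\ge m$, there is a metric on $[n]$ on which $a=\Omega(\log^2m)$, whatever the value of $A$.*
2. *On the uniform metric with $n=m2^q$ points and diameter $D$, we have $A\ge Dm(q/2-a)$.*

In particular, $A=\Omega(Dm\log n)$ once $n\ge m^2$ and $\log_2n\ge8a$.

## 5 Discussion

We showed that long-term memory is compatible with arbitrary metric movement costs. In polynomial time, `learner` attains the optimal worst-case competitive ratio for a known pool, and pays $O(D\log n)$ once for each of its members.

The result has limitations. The constants and the degree of the polynomial are large, and the linear programs grow with the lengths of the phases. The bounds also do not recover the sharp constants known for mixable losses with free movement [20, 22]. A linear-time update in the style of [22] would be much more practical.

Our additive term charges the diameter for every member of the pool. This is necessary on the uniform metric, but may be wasteful when the pool is tightly clustered. Can $Dm$ be replaced, up to factors polylogarithmic in $m$, by the weight of a minimum spanning tree of the pool and the starting point?

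## A Proof of Theorem 1

We first build a tree $U$ that is small but may be deep, and then reduce its depth. A node counts as its own ancestor and descendant. We write $B(i,r)$ for the closed ball of radius $r$ around $i$.

**An overlapping hierarchy.** Let $J$ be the least integer with $4^{1-J}<\min_{i\ne i'}d(i,i')$. The tree $U$ has levels $0,\dots,J$. Each node carries a nonempty set of experts, and the root carries $[n]$. Different nodes may carry the same set.

To form the children of a node $S$ at level $j-1$, start with $Y=S$ and repeat the following until $Y$ is empty:

1. Choose $i\in Y$ maximizing $|Y\cap B(i,4^{-j})|$.
2. Create a child carrying $Y\cap B(i,2\cdot4^{-j})$.
3. Remove its *core* $Y\cap B(i,4^{-j})$ from $Y$.

A set at level $j$ has diameter at most $4^{1-j}$, so each leaf carries one expert. We also have the following covering property:
$$
\text{every nonempty }A\subseteq S\text{ of diameter at most }4^{-j}\text{ lies in a child of }S. \tag{8}
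$$
Indeed, consider the first core that meets $A$. At that moment $A\subseteq Y$, and all of $A$ is within $2\cdot4^{-j}$ of the chosen center.

To count nodes, define $b(S)=\max_{i\in S}|S\cap B(i,4^{-j})|$ for $S$ at level $j$. Let $S'$ be a child of $S$. The greedy choice gives $b(S')\le|\operatorname{core}(S')|$. Also $|S'|\le b(S)$, since $2\cdot4^{-j-1}\le4^{-j}$. The cores partition $S$, so
$$
\sum_{S'}|S'|\,b(S')\le b(S)\sum_{S'}|\operatorname{core}(S')|=|S|\,b(S).
$$
Hence every level of $U$ has at most $n^2$ nodes.

**Bands and anchors.** Let $\beta=n^{2/h}$. If a node $u$ of $U$ has $s$ leaves below it, its *band* is $\lfloor\log_\beta s\rfloor\in\{0,\dots,h\}$.

Consider the descendants of $u$ that are in its band and have no child in that band. Their subtrees are disjoint, and each contains more than a $1/\beta$ fraction of the leaves below $u$. So there are fewer than $\beta$ of them. Fix one leaf below each, and call these leaves the *anchors* of $u$.

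**The tree $\mathcal T$.** The root is the empty sequence. The other internal nodes are the sequences
$$
\big((u_1,a_1),\dots,(u_q,a_q)\big),\qquad1\le q\le2h+1,
$$
with the following properties:

- $u_1$ is the root of $U$;
- $a_e$ is an anchor of $u_e$;
- $u_{e+1}$ lies off the path from $u_e$ to $a_e$, and its parent lies on that path.

The parent of a sequence is obtained by deleting its last pair. The sequence has weight $64\cdot4^{-\operatorname{level}(u_q)}$. It also has one leaf child, of weight $4^{-J}$, labelled by the expert of $a_q$. Levels strictly increase along a sequence, so $\mathcal T$ is a weighted tree of depth at most $2h+2$.

To count its leaves, fix the last anchor $a$. Given $u_e$, there are at most $\beta$ choices for $a_e$. If $a_e=a$, the sequence ends. Otherwise $u_{e+1}$ must be the highest ancestor of $a$ that is not an ancestor of $a_e$. So there are at most $n^2\beta^{2h+1}\le n^8$ leaves, and the construction takes polynomial time.

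**Property 1.** Label each nonempty sequence by the expert of its last anchor, and label the root arbitrarily. For $q\ge2$, both $a_{q-1}$ and $a_q$ lie below the parent of $u_q$. Their experts are therefore within distance $16\cdot4^{-\operatorname{level}(u_q)}$, a quarter of the length of the corresponding edge of $\mathcal T$. The same bound is immediate for edges at the root and at the leaves. The triangle inequality gives the property.

**Property 2.** Let $d'\ge d$ be an ultrametric on $P$. For $j\ge1$, the relation $d'\le4^{-j}$ partitions $P$ into classes of $d$-diameter at most $4^{-j}$, and these partitions are nested. Assign $P$ to the root of $U$. Using (8), assign each level-$j$ class to a node that contains it and is a child of the node assigned to its parent class.

This marks one leaf of $U$ for each expert in $P$. If the marked leaves of $i\ne i'$ have their lowest common ancestor at level $j$, then $i$ and $i'$ are in different classes at level $j+1$. Hence
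$$
4^{-j}<4\,d'(i,i'). \tag{9}
$$

For each node $u$ with a marked leaf below it, consider its descendants in the same band that contain more than half of its marked leaves. These form a path starting at $u$. Choose an anchor $a(u)$ of $u$ below the end of this path.

For a marked leaf $a$, start with $u_1$ equal to the root and put $a_e=a(u_e)$. Stop if $a_e=a$. Otherwise let $u_{e+1}$ be the highest ancestor of $a$ that is not an ancestor of $a_e$.

By the choice of $a(u_e)$, the node $u_{e+1}$ either is in a lower band than $u_e$, or has at most half as many marked leaves. Each alternative occurs at most $h$ times. The sequence therefore has length at most $2h+1$, and we map $a$ to its leaf child in $\mathcal T$.

Now let the marked leaves $a,a'$ of experts $i\ne i'$ have their lowest common ancestor at level $j$. Consider the first nodes at which their paths in $\mathcal T$ differ. On the path of $a$, this node is either a leaf or ends in a pair $(u,a(u))$. In the second case $u$ is not an ancestor of $a'$, since otherwise $a'$ would take the same step. So $\operatorname{level}(u)\ge j+1$.

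In both cases the weight of this node is at most $16\cdot4^{-j}$, and the same holds for $a'$. By (9), the distance in $\mathcal T$ is at most
$$
2\cdot\tfrac43\cdot16\cdot4^{-j}\le172\,d'(i,i').
$$
Finally, draw $d'$ as in the definition of $\chi(P)$. The expected $d'$-movement of the comparison sequence is at most $\chi(P)M$, so some realization has this property. ∎

## B Proof of Lemma 2

Fix a trial. Write $p,r$ for the old values and $p',r'$ for the new ones. Put $\alpha_o=\alpha/(1+g_o/H)$.

For every $y_o\in[0,u_o]$,
$$
(y_o-p'_o)\big(\alpha_o-\kappa_o-(r'_o-r_o)\big)\le0. \tag{10}
$$
Indeed, the second factor is zero unless clipping occurs. It is positive only when $p'_o=u_o$, and negative only when $p_o'=0$.

On $[j/g,(j+1)/g]$ the slope of $\psi_g$ is
$$
\frac{g2^j}{2^g-1}=g\Big(\psi_g(j/g)+\frac1{2^g-1}\Big).
$$
We have $1/(2^g-1)\le2^{1-g}$ and $r'_o-r_o\le\alpha_o$. Since $\psi_g$ is increasing, it follows that
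$$
w_o(p'_o-p_o)_+\le\frac{g_o}H\big(p'_o+2^{1-g_o}u_o\big)\alpha_o. \tag{11}
$$

Substitute (10) and (11) into (4), and use (2) and $\sum_op'_o=1$. This gives
$$
\kappa\le\sum_oy_o\kappa_o+\sum_o(y_o-p'_o)(r'_o-r_o)+\alpha\left(1+\frac1H-\sum_o\frac{y_o}{1+g_o/H}\right). \tag{12}
$$

Define
$$
\Phi(r)=\sum_o\int_0^{r_o}u_o\,\psi_{g_o}\big(s/(Hw_o)\big)\,ds.
$$
This function is convex with gradient $p$, so $p'\cdot(r'-r)\ge\Phi(r')-\Phi(r)$. At every state of the selector, $0\le\Phi(r)\le p\cdot r\le HW$.

If $Z^t>0$, take $y_o=Y^t_o/Z^t$. By (5), the last term of (12) is nonpositive. Hence
$$
Z^t\kappa^t\le\sum_oY^t_o\kappa^t_o+\sum_oY^t_o\big(r^t_o-r^{t-1}_o\big)-Z^t\big(\Phi(r^t)-\Phi(r^{t-1})\big).
$$
If $Z^t=0$, both sides vanish. Summing over $t$ by parts, with $0\le r_o\le Hw_o$ and $0\le\Phi\le HW$, proves the lemma. ∎

## C Proof of Theorem 3

We apply Lemma 2 at every internal node. Where the comparator has high density it needs options of high grade, and by (5) these require extra mass. We supply that mass by raising the density to a small power.

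For a vector $x$ with $0\le x\le K\mu$, define
$$
Z_v=e^{14\operatorname{depth}(v)/H}\,x_v\,(x_v/\mu_v)^{4/H}.
$$
If $x$ is a distribution, then $Z_{\text{root}}=1$. For two such vectors $x,x'$,
$$
Z_v\le\Gamma x_v,\qquad|Z_v-Z'_v|\le2\Gamma|x_v-x'_v|. \tag{13}
$$
The second bound holds because the derivative of $Z_v$ in $x_v$ is at most $(1+4/H)\Gamma$.

**Choosing $Y$.** Fix an internal node $v$. If $x_v=0$, set every $Y_{c,j}$ to zero. Otherwise let $q_c=x_c/x_v$ and $\rho_c=q_c/\theta_c\le1/\theta_c$. Since $H\ge21$,
$$
\frac{Z_c}{\theta_cZ_v}=e^{14/H}\rho_c^{1+4/H}\le2\max\{1,\rho_c\}^{4/3}\le\frac2{\theta_c^2}. \tag{14}
$$
Divide $Z_c$ into amounts $Y_{c,0},Y_{c,1},\dots$ by filling the options in order, each up to $u_{c,j}Z_v=2^j\theta_cZ_v$. By (14) there is enough capacity. So $\sum_jY_{c,j}=Z_c$, and the first condition in (5) holds.

If $Y_{c,j}>0$, then $2^j-1<Z_c/(\theta_cZ_v)$. By (14), $2^j\le3\max\{1,\rho_c\}^{4/3}$, and therefore
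$$
g_{c,j}=2j+5\le9+4\ln_+\rho_c.
$$
Use $1/(1+s)\ge e^{-s}$ and then Jensen's inequality. Summing over the children with $q_c>0$, we obtain
$$
\begin{aligned}
\frac1{Z_v}\sum_{c,j}\frac{Y_{c,j}}{1+g_{c,j}/H}
&\ge\sum_cq_c\exp\!\left(\frac{14+4\ln\rho_c-9-4\ln_+\rho_c}H\right)\\
&\ge\exp\!\left(\frac{5-4\sum_cq_c\ln_+(1/\rho_c)}H\right).
\end{aligned}
$$
Now $\sum_cq_c\ln_+(1/\rho_c)\le\sum_cq_c/\rho_c\le1$. So the right side is at least $1+1/H$, which is the second condition in (5).

**The variation of $Y$.** Let each of $x,x'$ be either zero or a distribution bounded by $K\mu$. We claim that
$$
\sum_{c,j}w_c|Y_{c,j}-Y'_{c,j}|\le2\Gamma\sum_cw_c|x_c-x'_c|+\Gamma w_v|x_v-x'_v|. \tag{15}
$$
By symmetry we may assume $x_v\ge x'_v$, and the case $x_v=0$ is trivial. Put $s=Z'_v/Z_v=(x'_v/x_v)^{1+4/H}$. By Bernoulli's inequality,
$$
1-s\le2(x_v-x'_v)/x_v.
$$

Filling the amount $sZ_c$ into the capacities $u_{c,j}Z'_v$ gives the amounts $sY_{c,j}$. For fixed capacities, each filled amount is nondecreasing in the total. Thus
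$$
\sum_j|Y_{c,j}-Y'_{c,j}|\le(1-s)Z_c+|sZ_c-Z'_c|\le2(1-s)Z_c+|Z_c-Z'_c|.
$$
Multiply by $w_c$ and sum over $c$. Then (13), together with $w_c\le w_v/4$ and $\sum_cZ_c\le\Gamma x_v$, gives (15).

**Summing over the tree.** Write $\kappa_v^t$ for the charge of node $v$. Lemma 2, with (13) and (15), gives
$$
\sum_tZ^t_v\kappa^t_v\le\sum_t\sum_cZ^t_c\kappa^t_c+\Gamma H\left(2\sum_cw_c\operatorname{Var}(x_c)+\frac32w_v\operatorname{Var}(x_v)\right).
$$
Sum this over all internal nodes. The charges of internal nodes other than the root cancel. At a leaf $z$ we have $Z^t_z\kappa^t_z\le\Gamma x^t_z\ell^t_z$. Hence
$$
\sum_t\kappa^t_{\text{root}}\le\Gamma\sum_tx^t\cdot\ell^t+4\Gamma H\sum_vw_v\operatorname{Var}(x_v).
$$
The two endpoints of the interval contribute at most $2\cdot\frac43\cdot256<750$ to the last sum. The rest of that sum is $\sum_t\|x^t-x^{t-1}\|_{\mathcal T}$. ∎

## D Proof of Lemma 4

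The minimization defining $f$ is a linear program, and it is feasible because we may take $x^t=\mu$. Let $\lambda^t\ge0$ be optimal multipliers for the constraints $x^t\le K\mu$. By strong duality, every sequence of distributions satisfies
$$
F(x)+\sum_t\lambda^t\cdot(x^t-K\mu)\ge f. \tag{16}
$$
Let $\Lambda=\sum_t\lambda^t$, and define
$$
Q=\big\{z:\Lambda_z>2^{-h}K\,\mu\cdot\Lambda\big\}.
$$
If $\Lambda=0$ then $Q$ is empty. Otherwise Markov's inequality gives $\mu(Q)\le2^h/K$.

Suppose that a sequence of leaves $(z_t)$ uses a set $S$ with $|S|\le2^h$ and $S\cap Q=\emptyset$. Then
$$
\sum_t\lambda^t_{z_t}\le\sum_{z\in S}\Lambda_z\le K\,\mu\cdot\Lambda.
$$
Applying (16) to the point masses on $z_t$ gives $F\ge f$. ∎

## E Proof of Theorem 5

Scale so that $D=1$. It suffices to prove the bound with $1+O(\varepsilon)$ in place of $1+\varepsilon$, for all $\varepsilon$ below an absolute constant, and then rescale $\varepsilon$. All implied constants below are absolute.

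**Step 1: bounding the losses.** Subtract $\min_i\ell^t_i$ from all losses on trial $t$. This lowers the cost of `learner` and the loss $L$ by the same nonnegative amount, so a bound for the new losses implies the bound for the original ones.

Next, truncate the losses at $2$, which can only lower $L$. If the algorithm selects an expert whose loss was truncated, `learner` follows an expert of zero loss for that trial. The detour adds at most $2$ to its movement, so its cost is at most the algorithm's cost on the truncated losses. On an interval, one extra unit covers the return from a detour just before its start. We may therefore assume that all losses lie in $[0,2]$.

Fix $\mathcal I$ and the comparison sequence, and consider Algorithm 1 with $h=\lceil\log_2(m/\varepsilon)\rceil$. Write $\kappa^t$ for the master's charge. Let $G=\sum_{t\in\mathcal I}\kappa^t$, and let $R$ be the number of complete phases contained in $\mathcal I$.

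By (4), $\kappa^t\le2+\frac43\cdot256<350$. So every phase has charge at most $H+350=O(H)$. Every complete phase has charge at least $H$, so
$$
R\le G/H. \tag{17}
$$

**Step 2: the charges pay for the cost.** Join the trees of all slots under a new root of weight $1024$. The result is a weighted tree that still has property 1 of Theorem 1. The selectors define a distribution $X$ on its leaves. `Learner` follows the label of a random leaf with this distribution, and couples consecutive distributions as in Section 1.1.

For a change from $X$ to $X'$, define the inflow
$$
E=\sum_{c\ne\text{root}}w_c(X'_c-X_c)_+.
$$
For a child $c$ of $v$, let $p_c$ be the total probability of the options at $v$ that lead to $c$. On an ordinary update,
$$
X'_c-X_c=X'_v(p'_c-p_c)+(X'_v-X_v)p_c.
$$
Take positive parts, multiply by $w_c$ and sum. Expanding (4) down the tree shows that the first terms contribute at most $\kappa^t-X'\cdot\ell^t$. The second terms contribute at most $E/4$. Therefore
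$$
E\le\tfrac43\big(\kappa^t-X'\cdot\ell^t\big).
$$
Restarting a slot causes inflow $O(1)$.

Let $\sigma(X)=\sum_{c\ne\text{root}}w_cX_c\in[0,350]$. The tree distance from $X$ to $X'$ equals $2E-\sigma(X')+\sigma(X)$, and the $\sigma$ terms telescope. Movement in $d$ is at most a quarter of movement in the tree. So the expected cost of this run on $\mathcal I$ is at most
$$
G+O(R+1)\le(1+O(\varepsilon))G+O(1), \tag{18}
$$
where we used (17).

**Step 3: the total weight grows slowly.** By (7), no weight ever decreases. Each of the at most $2^h$ sets $Q_{s,j}$ has $\mu^s$-measure at most $8^{-h}$. Hence
$$
\|\nu^{j+1}\|_1\le(1+2^{1-h})\|\nu^j\|_1.
$$
The uniform term in (7) then gives $\mu^j_z\ge1/(2^{h+1}N)$ for all $j$ and $z$. Over $R$ consecutive phases, the weight of any leaf therefore grows by a factor of at most
$$
2^{h+1}N(1+2^{1-h})^R. \tag{19}
$$

**Step 4: dividing the phases into stretches.** Use Theorem 1 to lift the comparison sequence to a sequence of leaves, and let $S$ be the set of its $m$ leaves. On $\mathcal I$ this sequence has $F$-value
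$$
F^*\le L+688\,H\chi(P)M. \tag{20}
$$

Divide the $R$ complete phases into consecutive stretches. A stretch that begins with phase $s$ ends with the first phase $j\ge s$ for which one of the following holds:

- $S\cap Q_{s,j}\ne\emptyset$;
- $j=s+2^h-1$;
- $j$ is the last complete phase in $\mathcal I$.

In the first case, (7) shows that some $z\in S$ has $\nu^{j+1}_z\ge2^h\nu^s_z$. So $\prod_{z\in S}\nu_z$ grows by a factor of at least $2^h$ during the stretch. By (19), the number of such stretches is at most
$$
\frac mh\big(h+1+\log_2N+3\cdot2^{-h}R\big).
$$
At most $2^{-h}R+1$ other stretches occur. Since $m2^{-h}\le\varepsilon$ and $N\le n^8$, the total number of stretches is
$$
O\!\left(\frac mh\ln\frac n\varepsilon\right)+4\varepsilon R. \tag{21}
$$

**Step 5: the charge of a stretch.** Consider a stretch with phases $s,\dots,j$. Its last phase has charge $O(H)$. If $j>s$, let $\mathcal J$ be the set of trials in phases $s,\dots,j-1$. Throughout $\mathcal J$, one slot runs Tree($\mu^s$) without being restarted.

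Since the stretch did not end at phase $j-1$, we have $S\cap Q_{s,j-1}=\emptyset$. By Lemma 4, the value $f$ for $\mu^s$ and $\mathcal J$ is at most the $F$-value $F^*_{\mathcal J}$ of the lifted sequence on $\mathcal J$.

Apply Theorem 3 to a sequence that attains $f$. Since $14(2h+2)+4\ln K\le68h$, we have $\Gamma\le e^\varepsilon$. So the slot's charge on $\mathcal J$ is at most $e^\varepsilon(F^*_{\mathcal J}+3000H)$. By (6), the master's charge on the whole stretch is at most
$$
(1+O(\varepsilon))F^*_{\mathcal J}+O(H).
$$

The intervals $\mathcal J$ are disjoint, so the values $F^*_{\mathcal J}$ sum to at most $F^*$. The partial phases at the ends of $\mathcal I$ contribute $O(H)$. By (17) and (21),
$$
G\le(1+O(\varepsilon))F^*+O\!\left(\frac m\varepsilon\ln\frac n\varepsilon\right)+O(\varepsilon)G.
$$
For small $\varepsilon$, the last term can be moved to the left. Then (18), (20) and $H=O(\varepsilon^{-1}\ln(m/\varepsilon))$ give the required bound for this value of $h$.

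**Step 6: unknown pool size.** Let $\bar h=\lceil\log_2(n/\varepsilon)\rceil$, and run Algorithm 1 independently for $h=1,\dots,\bar h$. Use one more selector, with parameter $68\bar h/\varepsilon$ and one option per run, of weight $1$, capacity $2$ and grade $2\bar h+6$. The cost of an option is the expected cost of that run on the current trial.

`Learner` follows a random run with distribution $p^t$, and changes runs with probability $\sum_o(p^t_o-p^{t-1}_o)_+$. A change of run adds at most $1$ to its movement. So its expected cost is at most this selector's charge. By (6), the bound for the correct $h$ grows by a factor $(1+\varepsilon)^2$ and an additive $O(\varepsilon^{-1}\ln(n/\varepsilon))$. This proves the stated inequality.

**Running time.** Each run has $2^h\le2n/\varepsilon$ slots, and each tree has polynomial size. By Step 3, every $\theta_c$ is at least $1/(2^{h+1}N)$. So each child has $O(\log(n/\varepsilon))$ options, each with $O(\log(n/\varepsilon))$ breakpoints. A run solves at most $2^hT$ linear programs. These have polynomial size, and by (7) their data have polynomial bit length. ∎

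## F Proofs of Corollary 6 and Proposition 7

*Proof of Corollary 6.* Run the algorithm of Theorem 5 in the metric that adds $1$ to the distance between any two distinct experts. Its diameter is $D+1$, and the comparison sequence has movement $M+k$.

On trial $t$, follow the algorithm's previous expert $I_{t-1}$. This increases the loss by at most $1$, and only when $I_t\ne I_{t-1}$, so the added distance pays for it.

Take $\varepsilon=\min\{1/2,\sqrt{B/T}\}$. Since $B\ge1$, we have $1/\varepsilon\le T$. Since $L\le T$, Theorem 5 bounds the cost by
$$
L+\varepsilon T+CB/\varepsilon=L+O(\sqrt{TB}+B).\qquad∎
$$

*Proof of Proposition 7.* Bubeck, Coester and Rabani [8] construct $m$-point metrics, for infinitely many $m$, on which every randomized algorithm for metrical task systems has competitive ratio $\Omega(\log^2m)$. Let $D$ be the diameter of such a metric. Add $n-m$ experts at distance $D$ from all other experts, and on each trial give them the largest loss of any original expert. Replacing every visit to an added expert by a visit to one fixed original expert cannot increase the cost. So the lower bound carries over, which proves the first part.

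For the second part, split the experts into $m$ groups of size $2^q$, and devote $q$ trials to each group in turn. At first the whole group is alive. On each trial, keep a uniformly random half of the living experts. Give them loss $0$, and give all other experts loss $D$.

With probability at least $1/2$, the expert that `learner` followed on the previous trial now has loss $D$. `Learner` then pays at least $D$, whether it stays or moves. Its expected total cost is thus at least $Dmq/2$.

Following the last survivor of each group gives a comparison sequence with $L=0$, $M=(m-1)D$ and pool size $m$. Hence $A\ge Dmq/2-a(m-1)D$. ∎
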